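\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\bf Jackknife empirical likelihood with complex surveys:\\ Wilks' theorem over the full moderate deviation range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
We construct a jackknife empirical likelihood ratio for finite population U-statistics of any order, and bound the relative error of its chi-square approximation. The results cover rejective, Rao--Sampford and Pareto sampling, with or without strata and auxiliary information, and with large sampling fractions. No design effect is needed. For bounded nondegenerate problems, each tail of the signed root at $x$ equals the normal tail times $1+O\{(1+x)/\sqrt n\}$, uniformly for $0\le x\le c\sqrt n$. The rate and the range are both of optimal order. The statistic is computed by about $\log n$ concave maximizations with linear constraints. In contrast, the jackknife pseudo-empirical likelihood of Shang and Chen can lose relative accuracy at $x$ of order $n^{1/6}$, and can be inconsistent for nonlinear parameters.

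\medskip
\noindent{\bf Mathematics Subject Classification}\quad 62D05, 62G20, 60F10

\section{Introduction}
A confidence interval from a complex survey should have the stated error rate in each tail. This is a question of relative error, especially when many intervals are reported together and each error rate has to be small. The empirical likelihood of Owen (1988) \cite{Owen} is a natural tool. For independent data, Kitamura (2001) \cite{Kit} showed that it has optimal large deviation properties on the logarithmic scale.

In surveys, the method goes back to the scale-load likelihood of Hartley and Rao (1968) \cite{HR}. Chen and Sitter (1999) \cite{CS} introduced the pseudo-empirical likelihood, and Wu and Rao (2006) \cite{WR} obtained its chi-square limit after division by a design effect. Berger and De La Riva Torres (2016) \cite{BT} removed the design effect for parameters defined by estimating equations, allowing large sampling fractions and calibration.

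For U-statistics, Jing et al.\ (2009) \cite{JYZ} introduced the jackknife empirical likelihood, and Peng and Tan (2018) \cite{PT} treated vector U-statistics. Shang and Chen (2023) \cite{SC} combined it with the pseudo-empirical likelihood and stated a $\chi^2_1$ limit under unequal probability sampling. A Bayesian version is in \cite{SCb}. These are weak convergence statements, with no rate and no control of small tail probabilities. The closest relative error bounds known to us concern Studentized statistics. Hu et al.\ (2007) \cite{HRW} treated the mean under simple random sampling, and Shao and Zhou (2016) \cite{SZ} treated U-statistics of independent data. Both obtained relative error of order $(1+x)^3/\sqrt n$ in terms of third moments, which gives the range $x=o(n^{1/6})$. For rejective sampling, Bertail and Cl\'emen\c con (2016) \cite{BC} gave exponential upper bounds for linear statistics.

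In this article we modify the statistic of \cite{SC} and strengthen the chi-square limit to a finite sample bound on the relative error. For bounded variables the error is of order $(1+x)/\sqrt n$, so the range is $x=o(n^{1/2})$. Accuracy far into the tails is familiar for parametric signed likelihood roots \cite{BN}, but we know of no such result for a survey empirical likelihood or a jackknife empirical likelihood. Section 2 defines the statistic, and Section 3 states the theorems. Section 4 shows that they are sharp and that the modifications are needed. Section 5 gives an application and Section 6 concludes. The proofs are in the Appendix.

\section{Methodology}
The population $U=\{1,\dots,N\}$ is divided into strata $U_1,\dots,U_K$. The unstratified case is $K=1$. The sample $s$ contains $n_j$ units of $U_j$, and $n=\sum_jn_j$. The design is specified through nominal inclusion probabilities $\pi_i\in(0,1)$ with $\sum_{i\in U_j}\pi_i=n_j$. Put
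\[
d_i=1/\pi_i,\qquad v_i=\pi_i(1-\pi_i),\qquad \nu_j=\sum_{i\in U_j}v_i .
\]
All population values are fixed, and $P$ denotes probability under the design.

Let $h$ be a symmetric kernel of order $m\le n$. For a set $J=\{i_1,\dots,i_m\}$ write $h_J=h(y_{i_1},\dots,y_{i_m})$. The parameter is
\[
\theta_N=\binom Nm^{-1}\sum_{J\subset U,\ |J|=m}h_J .
\]
Each unit has a vector $\bx_i\in\mathbb R^k$ whose total $\mathbf X=\sum_{i\in U}\bx_i$ is known. As in \cite{BT}, its first $K$ coordinates are the design variables $\pi_i1\{i\in U_j\}$, with totals $n_j$. Any other coordinates are auxiliary variables.

\subsection{Empirical likelihood with design and calibration weights}
Let $\KL(a,b)=a\log(a/b)+(1-a)\log\{(1-a)/(1-b)\}$. For weights $w_i>1$, $i\in s$, define
\begin{equation}\label{L}
L(w)=-\sum_{i\in s}w_i\KL(1/w_i,\pi_i)
=\sum_{i\in s}\Big\{\log(\pi_iw_i)-(w_i-1)\log\frac{1-1/w_i}{1-\pi_i}\Big\}.
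\end{equation}
The $i$th term is the binomial log-likelihood ratio for selecting one unit out of the $w_i$ units that it represents. Thus (\ref{L}) is an unequal probability analogue of the scale-load likelihood \cite{HR}. It is strictly concave and is maximal at the design weights $d_i$. Let $w^{(0)}$ maximize $L$ subject to
\begin{equation}\label{cal}
\sum_{i\in s}w_i\bx_i=\mathbf X .
\end{equation}
These are calibration weights in the sense of \cite{DS}. If $k=K$, then $w_i^{(0)}=d_i$.

\subsection{Jackknife empirical likelihood with updated pseudo-values}
For a candidate value $\theta$, consider the weighted U-statistic
\[
T(w)=\sum_{J\subset s,\ |J|=m}(h_J-\theta)\prod_{i\in J}w_i,
\]
and let $T^{(-i)}(w)$ be the same sum with unit $i$ deleted. Define the pseudo-values
\[
\hat V_i(w)=\frac{T(w)-T^{(-i)}(w)}{w_i}-\frac{(m-1)\pi_i}{n}\,T(w).
\]
For $\ell=1,2,\dots$, let $w^{(\ell)}$ maximize $L(w)$ subject to (\ref{cal}) and the linear constraint
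\begin{equation}\label{jel}
\sum_{i\in s}w_i\hat V_i(w^{(\ell-1)})=0 .
\end{equation}
The log-likelihood ratio after $\ell$ steps and its signed root are
\[
r_\ell(\theta)=2\{L(w^{(0)})-L(w^{(\ell)})\},\qquad
R_\ell(\theta)=\operatorname{sign}\{T(w^{(0)})\}\sqrt{r_\ell(\theta)} .
\]
If one of the maximizers does not exist, we set $r_\ell(\theta)=\infty$. If $T(w^{(0)})$ is zero or undefined, either sign may be used.

The case $\ell=1$ is a design-weighted form of the jackknife empirical likelihood of \cite{JYZ}. The updating follows the sequential linearization idea of Wood et al.\ (1996) \cite{WDB}. For $m=1$ the statistic does not depend on $\ell$. Neither joint inclusion probabilities nor variance estimates are used.

\section{Main results}
Write $r_\ell=r_\ell(\theta_N)$ and $R_\ell=R_\ell(\theta_N)$, and let $\Phi$ be the standard normal distribution function. We impose the following condition on the design.

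\medskip
\noindent{\bf (C1)}\quad On the set $\Omega$ of samples with $|s\cap U_j|=n_j$ for all $j$,
\[
P(s)\propto\kappa(s)\prod_{i\in s}\frac{\pi_i}{1-\pi_i},\qquad
\kappa(s)=\prod_{j=1}^K\ \sum_{i\in s\cap U_j}\alpha_i,
\]
where $0\le\alpha_i\le9/\nu_j$ for $i\in U_j$, and $\sum_{i\in U_j}\pi_i\alpha_i=1$.

\medskip
The choice $\alpha_i=1/n_j$ gives rejective sampling \cite{Hajek} with Poisson parameters $\pi_i$, and includes simple random sampling. The choice $\alpha_i=(1-\pi_i)/\nu_j$ gives the Rao--Sampford design \cite{Samp} used in \cite{SC}. Pareto sampling satisfies (C1) whenever all $\nu_j\ge1$, as we verify at the end of the Appendix.

Put $g_i=\sum_{J\subset U,\,|J|=m,\,J\ni i}(h_J-\theta_N)$ and
\[
\Sigma=\sum_{i\in U}(d_i-1)\bx_i\bx_i',\quad
B=\Sigma^{-1}\sum_{i\in U}(d_i-1)\bx_ig_i,\quad
\sigma^2=\sum_{i\in U}(d_i-1)(g_i-B'\bx_i)^2 .
\]
Here $\sigma^2$ is H\'ajek's approximation to the variance of the linear part of $T(w^{(0)})$. We assume throughout that $\Sigma$ is nonsingular and $\sigma>0$.

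\subsection{Jackknife empirical likelihood without auxiliary population information}
Let $\tau>0$ and $M\ge1$, and consider two further conditions.

\medskip
\noindent{\bf (C2)}\quad $\pi_i\ge\tau n/N$ for all $i$, $\nu_j\ge\tau n$ for all $j$, and $\sigma^2\ge\tau N^{2m}/n$.

\noindent{\bf (C3)}\quad $|h_J|\le M$ for all $J$.

\medskip
Condition (C2) excludes extreme weights and degenerate kernels. It does not require $n/N\to0$.

\begin{thm}\label{t1}
Let $k=K$, let $\ell\ge\log n$, and assume {\rm(C1)--(C3)}. There are constants $c,C>0$, depending only on $m$, $K$ and $\tau$, such that for all $x\ge0$ with $1+x\le c\sqrt n/M$,
\[
\Big|\frac{P(\pm R_\ell\ge x)}{1-\Phi(x)}-1\Big|\le\frac{CM(1+x)}{\sqrt n},\qquad
\Big|\frac{P(r_\ell\ge x^2)}{P(\chi_1^2\ge x^2)}-1\Big|\le\frac{CM(1+x)}{\sqrt n}.
\]
\end{thm}

In particular $r_\ell$ converges in distribution to $\chi_1^2$ if $M=o(n^{1/2})$. This is the population version of the growth condition of Shang and Chen, as stated in \cite{SCb} (its exponent is printed as $-1/2$ in \cite{SC}). For bounded $M$, the ratio $P(r_\ell\ge t)/P(\chi_1^2\ge t)$ tends to one for all $t=o(n)$.

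\subsection{Jackknife empirical likelihood with auxiliary population information}
The general theorem allows any $k\ge K$ and any number of steps. It replaces (C2) and (C3) by a single measure of the largest contribution of an observation. Define
\[
e_i=\frac{d_i(g_i-B'\bx_i)}{\sigma},\qquad
b_i=\begin{pmatrix}e_i\\ d_i\Sigma^{-1/2}\bx_i\end{pmatrix},\qquad
H_J=\frac{h_J-\theta_N}{\sigma}\prod_{i\in J}d_i,
\]
and, with $|\cdot|$ the Euclidean norm,
\[
\eps=\max\Big\{\max_i|b_i|,\ n^{m-1}\max_J|H_J|\Big\}.
\]

\begin{thm}\label{t2}
Assume {\rm(C1)}. There are constants $c,C,C_0>0$, depending only on $m$ and $k$, for which the following statements hold.

{\rm(a)} Put $\Delta_\ell(x)=\eps(1+x)+x^2(C_0\eps x)^{2\ell-1}$. For all $\ell\ge1$ and $x\ge0$ with $\Delta_\ell(x)\le c$,
\[
\Big|\frac{P(\pm R_\ell\ge x)}{1-\Phi(x)}-1\Big|\le C\Delta_\ell(x),\qquad
\Big|\frac{P(r_\ell\ge x^2)}{P(\chi_1^2\ge x^2)}-1\Big|\le C\Delta_\ell(x).
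\]

{\rm(b)} If $\ell\ge\log n$ or $m=1$, then {\rm(a)} holds with $\Delta_\ell(x)$ replaced by $\eps(1+x)$.

{\rm(c)} For every $\ell\ge1$, $\sup_z|P(R_\ell\le z)-\Phi(z)|\le C\eps$.
\end{thm}

The value of $\eps$ is unchanged when the coordinates of $\bx_i$ are rescaled. The following condition controls the auxiliary variables.

\medskip
\noindent{\bf (C4)}\quad After such a rescaling, $|\bx_i|\le M$ for all $i$ and the eigenvalues of $\Sigma$ are at least $\tau N^2/n$. Moreover $\sum_{i\in U}g_i^2\le N^{2m-1}/\tau$.

\medskip
Under (C2)--(C4) we have $\eps=O(M/\sqrt n)$. So Theorem \ref{t1} extends to $k>K$ under (C4), with constants depending on $m$, $k$ and $\tau$. For bounded $M$ and fixed $\ell$, part (a) gives
\[
\frac{P(r_\ell\ge t)}{P(\chi^2_1\ge t)}\to1\qquad\text{for } t=o\big(n^{(2\ell-1)/(2\ell+1)}\big).
\]
One, two and three steps thus reach $o(n^{1/3})$, $o(n^{3/5})$ and $o(n^{5/7})$. By (c), the $\chi_1^2$ limit also holds when $\eps\to0$ and the design approaches one satisfying (C1) in total variation.

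\section{Examples}
We recall the statistic of \cite{SC}. Let $T_n$ be the unweighted sample U-statistic, $V_i=nT_n-(n-1)T_{n-1}^{(-i)}$ and $\tilde d_i=d_i/\sum_{i'\in s}d_{i'}$. Then
\[
\hat r(\theta)=2n^*\min\Big\{\sum_{i\in s}\tilde d_i\log(\tilde d_i/p_i):\ p_i>0,\ \sum_{i\in s} p_i=1,\ \sum_{i\in s} p_iV_i=\theta\Big\},
\]
where $n^*$ is $n$ divided by the design effect. The first example shows why the weights must enter the pseudo-values.

\begin{ex}
Take Rao--Sampford sampling with $N=2n$ and $4\mid n$, binary $y_i$, and the variance kernel $h=(y_1-y_2)^2/2$. Half of the units have $\pi_i=1/4$, and a quarter of these have $y_i=1$. The others have $\pi_i=3/4$, and half of these have $y_i=1$.

The design has density $O(\sqrt n)$ with respect to Poisson sampling. By Hoeffding's inequality \cite{Hoef}, the sample mean $\bar y$ tends to $7/16$ and $\sum_{i\in s}\tilde d_iy_i$ tends to $3/8$, in probability. Since $V_i=\{n(y_i-\bar y)^2-T_n\}/(n-2)$, we get
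\[
\sum_{i\in s}\tilde d_iV_i\to\frac{61}{256}\ \text{ in probability},\qquad\text{whereas}\qquad
\theta_N\to\frac{60}{256},\quad ET_n\to\frac{63}{256}.
\]
The $V_i$ are bounded. Pinsker's inequality therefore shows that $\hat r(\theta_N)$ and $\hat r(ET_n)$ both tend to infinity in probability whenever $n^*\to\infty$. So the chi-square limit in \cite{SC} needs further restrictions when $m\ge2$.
\end{ex}

\begin{ex}\label{e2}
Take simple random sampling with $N=2n$, $n$ even, and $k=K=1$. A quarter of the units have $y_i=1$ and the rest have $y_i=0$. Theorem \ref{t1} applies with fixed $\tau$ and $M$ to both $h(y)=y$ and $h(y_1,y_2)=y_1y_2$. For the first kernel, $\hat r$ is the statistic of \cite{WR}, and the exact design effect gives $n^*=2n$.
\end{ex}

\begin{prop}\label{p1}
The following statements hold in Example \ref{e2}.

{\rm(a)} Let $x=un^{1/6}$ with $u>0$ fixed. Let $r$ be either $\hat r(\theta_N)$ for $h(y)=y$, or $r_1$ for $h(y_1,y_2)=y_1y_2$. Then
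\[
\frac{P(r\ge x^2)}{P(\chi_1^2\ge x^2)}\to\cosh\big(b\sqrt{3/32}\,u^3\big)>1,
\]
where $b=4/9$ in the first case and $b=2$ in the second.

{\rm(b)} Let $h(y)=y$. There is $c>0$ such that, for large $n$ and all $0\le x\le c\sqrt n$,
\[
\sup_{x\le z\le x+1}\Big|\frac{P(R_\ell\ge z)}{1-\Phi(z)}-1\Big|\ge\frac{c(1+x)}{\sqrt n}.
\]

{\rm(c)} No function $R$ of the sample satisfies $P(R\ge2\sqrt n)/\{1-\Phi(2\sqrt n)\}\to1$.
\end{prop}

By (a), neither an exact design effect nor a single jackknife step can pass the order $n^{1/6}$ in general. By (b) and (c), the rate and the range in Theorem \ref{t1} have the best possible order in $n$.

\section{Application to simultaneous confidence sets}
Suppose that $p$ parameters of order at most $m$ are estimated from one sample, and that each has $\eps\le\bar\eps$. Take $\ell\ge\log n$, choose $x$ with $P(\chi_1^2\ge x^2)=\alpha/p$, and report $\{\theta:r_\ell(\theta)<x^2\}$ for each parameter. Since $x^2\le2\log(p/\alpha)$, Theorem \ref{t2}(b) shows that the expected number of sets missing their parameter is
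\[
\alpha\Big[1+O\Big\{\bar\eps\Big(1+\sqrt{\log(p/\alpha)}\Big)\Big\}\Big],
\]
provided the quantity in braces is small. For fixed $\alpha$ and $\bar\eps=O(n^{-1/2})$, the simultaneous coverage is therefore at least $1-\alpha-o(1)$ whenever $\log p=o(n)$. An approximation valid only for $x=o(n^{1/6})$ would require $\log p=o(n^{1/3})$.

\section{Conclusion}
With the likelihood (\ref{L}) and updated pseudo-values, Wilks' theorem for survey U-statistics holds in relative error throughout the moderate deviation range. The results have three limitations. The constants depend on the number of strata and auxiliary variables. The bounds involve population maxima rather than moments. Finally, the analyst needs $\pi_i$ and $\bx_i$ for the sampled units, so the case in which only final calibration weights are released is not covered.

\section*{Appendix}
The proof uses Cram\'er's change of measure together with conditioning of Poisson samples, as in \cite{Hajek,HRW,BC}. As in \cite{SZ}, a concentration bound controls the nonlinear remainder. We obtain that bound by reserving a block of units for smoothing, a device familiar from Berry--Esseen theory for U-statistics \cite{CJ}. The main step is Lemma \ref{l4}. It shows that under the new measure, $R_\ell-x$ is close to the standardized log-likelihood ratio of the two measures, with an error that does not grow with $x$ once $\ell$ is large.

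\medskip
\noindent{\bf Notation.}
Until the end of the proof of Theorem \ref{t2}, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $m$ and $k$. In particular they do not depend on $\ell$. We fix $x\ge0$ and assume that $\eps(1+x)$ is less than a sufficiently small constant. Unmarked sums run over $U$, and $I_i=1\{i\in s\}$. Coordinates of $\mathbb R^{k+1}$ are numbered from $0$, and $\iota=(1,0,\dots,0)'$. For $z\in\mathbb R^N$ put $\|z\|^2=\sum_{i\in s}z_i^2$ and $z_J=\prod_{i\in J}z_i$.

Since $v_id_i^2=d_i-1$, we have
\begin{equation}\label{A1}
\sum v_ib_ib_i'=\Id,\qquad |b_i|\le\eps.\tag{A1}
\end{equation}
Each stratum indicator is a linear function of the last $k$ coordinates of $b_i$. The functions $e_i$ and $\nu_j^{-1/2}1\{i\in U_j\}$, $1\le j\le K$, are orthonormal for the weights $v_i$. They are therefore the coordinates of $\Pi b_i$ for a matrix $\Pi$ with orthonormal rows. In particular,
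\begin{equation}\label{A2}
n^{-1/2}\le\nu_j^{-1/2}\le|b_i|\le\eps\qquad(i\in U_j).\tag{A2}
\end{equation}

Represent weights by $z_i=\pi_iw_i$ on $s$ and $z_i=0$ off $s$. Then $T(w)/\sigma=F(z)$, where $F(z)=\sum_{|J|=m}H_Jz_J$. With $\bpi=(\pi_i)$ we have $F(\bpi)=0$ and $\partial_iF(\bpi)=d_ig_i/\sigma$. Expanding about $\bpi$ and using $\sum\pi_i=n$ gives
\begin{equation}\label{A3}
Q(z):=F(z)-\nabla F(\bpi)'(z-\bpi)=\sum_{r=2}^m\sum_{|J|=r}H^{(r)}_J(z-\bpi)_J,
\qquad|H_J^{(r)}|\le\eps n^{1-r}.\tag{A3}
\end{equation}
If all $z_i\ge0$ and $\sum z_i\le2n$, the bound $|H_J|\le\eps n^{1-m}$ also gives
\begin{equation}\label{A4}
|Q(z)|\le C\eps n,\qquad|\partial_iQ(z)|\le C\eps,\qquad|\partial_i\partial_{i'}Q(z)|\le C\eps/n.\tag{A4}
\end{equation}

Write $-L(w)=\sum_{i\in s}\psi_i(z_i)$. The function $\psi_i$ is strictly convex on $(\pi_i,\infty)$, with $\psi_i'(z)=d_i\log\{(1-\pi_i/z)/(1-\pi_i)\}$. For $|t|\le1/4$ put
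\[
q_i(t)=1-(1-\pi_i)e^{-\pi_it}\in(0,1),\qquad\rho_i(t)=\log\{q_i(t)/\pi_i\}+\pi_it .
\]
Direct calculation gives $q_i(t)=\pi_i\{1+O(|t|)\}$, $q_i'(t)=v_i\{1+O(|t|)\}$ and
\begin{equation}\label{A5}
\rho_i(t)=\min_{z>\pi_i}\{\psi_i(z)+tz\},\quad
\rho_i'(t)=\frac{\pi_i}{q_i(t)}\in(\pi_i,2),\quad
\rho_i''(t)=-(1-\pi_i)\{1+O(|t|)\}.\tag{A5}
\end{equation}
The minimum is attained at $z=\rho_i'(t)$. Also $\rho_i(t)=t+O(t^2)$.

\begin{lem}\label{l1}
There are $\gamma^*=x\iota+O(\eps x^2)$ and $\lambda=x+O(\eps x^2)$ such that, with $t_i=b_i'\gamma^*$ and $q_i=q_i(t_i)$,
\[
\sum(q_i-\pi_i)b_i=\lambda\iota,\qquad\sum\{q_i\rho_i(t_i)-\pi_it_i\}=x^2/2 .
\]
\end{lem}

\begin{proof}
If $x=0$, take $\gamma^*=0$. Otherwise let $G(\gamma)=\sum\{q_i(b_i'\gamma)-\pi_i\}b_i$. Then $G(0)=0$, and by (\ref{A1}) its Jacobian is $\Id+O(\eps x)$ on the ball $|\gamma|\le4x$. For $0\le\lambda\le2x$, the map $\gamma\mapsto\gamma-G(\gamma)+\lambda\iota$ is thus a contraction of this ball into itself. Its fixed point $\gamma(\lambda)=\lambda\iota+O(\eps x^2)$ is continuous in $\lambda$.

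The function $q_i(t)\rho_i(t)-\pi_it$ vanishes at $0$ and has derivative $q_i'(t)\rho_i(t)=v_it\{1+O(|t|)\}$. So the second sum in the lemma, evaluated at $\gamma(\lambda)$, is $\frac12|\gamma(\lambda)|^2\{1+O(\eps x)\}$. It is zero at $\lambda=0$ and exceeds $x^2/2$ at $\lambda=2x$. Choose $\lambda$ at which it equals $x^2/2$. Then $|\gamma(\lambda)|=x+O(\eps x^2)$, which gives both estimates.
\end{proof}

Let $P_0$ and $P_*$ denote Poisson sampling with probabilities $\pi_i$ and $q_i$, and let $\bar P=P_*(\cdot\mid\Omega)$. Lemma \ref{l1} implies $\sum_{i\in U_j}q_i=n_j$. Put $\xi_i=I_i-q_i$ and $\tilde v_i=q_i(1-q_i)=v_i\{1+O(\eps x)\}$. Let $\beta_{i0}=\rho_i(t_i)/x$ if $x>0$, and $\beta_{i0}=e_i$ if $x=0$. Then $\beta_{i0}=e_i+O(\eps x|b_i|)$, and
\begin{equation}\label{A6}
\log\frac{dP_*}{dP_0}=\sum\{I_i\rho_i(t_i)-\pi_it_i\}=\frac{x^2}2+xZ,\qquad Z=\sum\beta_{i0}\xi_i.\tag{A6}
\end{equation}
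Let $\mathcal M$ be the family consisting of $\bar P$ and the measures $\eps^{-1}\bar P(\,\cdot\,\cap\{z\le Z\le z+\eps\})$, $z\in\mathbb R$.

\begin{lem}\label{l2}
{\rm(a)} $P_*(\Omega)=\{1+O(\eps(1+x))\}\prod_j(2\pi\nu_j)^{-1/2}$.

{\rm(b)} For some $\varsigma=1+O(\eps x)$, $\sup_z|\bar P(Z\le z)-\Phi(z/\varsigma)|\le C\eps$.

{\rm(c)} There is a partition of $U$ into $m+1$ blocks with the following property. If $Y\ge0$ is a function of the $I_i$ outside one block, then $\int Y\,d\mu\le CE_*Y$ for all $\mu\in\mathcal M$.
\end{lem}

\begin{proof}
Put $\beta_{ij}=\nu_j^{-1/2}1\{i\in U_j\}$ and $\beta_i=(\beta_{i0},\dots,\beta_{iK})'=\Pi b_i+O(\eps x|b_i|)$. Then $|\beta_i|\le2\eps$ and $\Gamma:=\sum\tilde v_i\beta_i\beta_i'=\Id+O(\eps x)$. On the box
\[
\mathcal B=\{\omega:\ |\omega_0|\le1/\eps,\ |\omega_j|\le\pi\sqrt{\nu_j}\ \text{ for }1\le j\le K\}
\]
we have $|\omega'\beta_i|\le2+\pi<2\pi$.

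Let $\varphi_i(t)=E_*e^{\im t\xi_i}$ and $\tilde\varphi_i(t)=e^{-\tilde v_it^2/2}$. For $|t|\le2+\pi$, the identity $|\varphi_i(t)|^2=1-2\tilde v_i(1-\cos t)$ and Taylor's formula give
\[
|\varphi_i|,|\tilde\varphi_i|\le e^{-c\tilde v_it^2},\quad
|\varphi_i'|,|\tilde\varphi_i'|\le\tilde v_i|t|,\quad
|\varphi_i'-\tilde\varphi_i'|\le C\tilde v_it^2,\quad
|\varphi_i-\tilde\varphi_i|\le C\tilde v_i|t|^3 .
\]
Put $\varphi(\omega)=\prod_i\varphi_i(\omega'\beta_i)$, and replace the factors $\varphi_i$ by $\tilde\varphi_i$ one at a time. On $\mathcal B$, any such product with at most two factors omitted is bounded by $Ce^{-c|\omega|^2}$. Also $\sum\tilde v_i|\beta_i|^3\le C\eps$. Hence $\varphi(\omega)-e^{-\omega'\Gamma\omega/2}$ and its derivative in $\omega_0$ are both $O\{\eps(1+|\omega|)^4e^{-c|\omega|^2}\}$ on $\mathcal B$.

Fourier inversion in the $K$ integer counts gives
\begin{equation}\label{A7}
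E_*(e^{\im\omega_0Z}1_\Omega)=\prod_j(2\pi\sqrt{\nu_j})^{-1}\int_{|\omega_j|\le\pi\sqrt{\nu_j}}\varphi(\omega)\,d\omega_1\cdots d\omega_K.\tag{A7}
\end{equation}
Let $\Gamma_1$ be the lower $K\times K$ block of $\Gamma$, and let $\varsigma^2$ be its Schur complement. Integrating the Gaussian function, and using (\ref{A2}) for its tails outside the box, we get for $|\omega_0|\le1/\eps$
\[
\prod_j(2\pi\nu_j)^{1/2}\,E_*(e^{\im\omega_0Z}1_\Omega)=(\det\Gamma_1)^{-1/2}e^{-\varsigma^2\omega_0^2/2}+\mathcal E(\omega_0),
\qquad|\mathcal E|+|\mathcal E'|\le C\eps e^{-c\omega_0^2}.
\]
Taking $\omega_0=0$ proves (a). Dividing by the value at $0$ gives
\[
|\bar Ee^{\im\omega_0Z}-e^{-\varsigma^2\omega_0^2/2}|\le C\eps\min(|\omega_0|,e^{-c\omega_0^2}).
\]
By Esseen's smoothing inequality \cite[XVI.3]{Feller}, the distance in (b) is at most $C\eps$ plus the integral of this difference against $d\omega_0/|\omega_0|$ over $|\omega_0|\le1/\eps$. This proves (b).

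For (c), assign the units independently and uniformly to $m+1$ blocks. For a block $G$ put $\Gamma_G=\sum_{i\in G}\tilde v_i\beta_i\beta_i'$. The sum of the squared Frobenius norms of $\Gamma_G-\Gamma/(m+1)$ has expectation at most $\sum\tilde v_i^2|\beta_i|^4\le C\eps^2$. So we can fix a partition with $\Gamma_G\ge c\Id$ for every block.

Let $Z_G=\sum_{i\in G}\beta_{i0}\xi_i$, and let $\Omega_G$ be any event prescribing the $K$ counts $|s\cap G\cap U_j|$. Inversion as in (\ref{A7}) gives
\[
|E_*(e^{\im\omega_0Z_G}1_{\Omega_G})|\le Ce^{-c\omega_0^2}\prod_j\nu_j^{-1/2}\qquad(|\omega_0|\le1/\eps).
\]
The Fej\'er kernel satisfies $1\{0\le u\le\eps\}\le C\eps\int_{-1/\eps}^{1/\eps}(1-\eps|\omega_0|)e^{\im\omega_0u}\,d\omega_0$ for all real $u$. Together with (a), this yields
\[
P_*(\Omega_G)\le CP_*(\Omega),\qquad P_*(\Omega_G,\ z\le Z_G\le z+\eps)\le C\eps P_*(\Omega)
\]
for all $z$. Conditioning on the indicators outside $G$ proves (c).
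\end{proof}

Put $z_i^*=I_i\pi_i/q_i$. This vector represents the design weights of $P_*$. Define
\[
S=\sum b_i\xi_i,\qquad S^*=\sum b_i(z_i^*-\pi_i)=\sum b_i(\pi_i/q_i)\xi_i .
\]
Let $\mathcal Y$ be the list of the scalar entries of
\[
Z,\quad S,\quad\frac{Z-S_0}{\eps x},\quad\frac{S^*-S}{\eps x},\quad
\frac1\eps\sum(1-\pi_i)b_ib_i'\xi_i,\quad\frac1\eps\sum_{i\in U_j}\alpha_i\xi_i\quad(1\le j\le K).
\]
The third and fourth items are omitted when $x=0$, as their numerators then vanish. Every member of $\mathcal Y$ has the form $\sum u_i\xi_i$ with nonrandom $u_i=O(|b_i|)$. For the last item this holds because $\alpha_i\le9\eps|b_i|$, by (C1) and (\ref{A2}). Set
\[
W=1+\sum_{Y\in\mathcal Y}\min(Y^2,|Y|/\eps)+\frac{|Q(z^*)|}{\eps}+\frac{\|\nabla Q(z^*)\|^2}{\eps^2}.
\]

\begin{lem}\label{l3}
There is $c_1>0$, depending only on $m$ and $k$, such that $\int e^{c_1W}d\mu\le C$ for all $\mu\in\mathcal M$.
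\end{lem}

\begin{proof}
By Lemma \ref{l2}(c), $\mu$ has mass at most $C$. It suffices to show that each term of $W$ has $L^p(\mu)$ norm at most $Cp$, for every integer $p\ge1$.

Split $Y\in\mathcal Y$ into its sums over the blocks. Under $P_*$, each such sum has independent centred terms of size $O(\eps)$, and variance $O(1)$. Bernstein's inequality and Lemma \ref{l2}(c) give $\|Y\|_{L^p(\mu)}\le C(\sqrt p+\eps p)$. The required bound follows by using $Y^2$ when $p\le\eps^{-2}$ and $|Y|/\eps$ otherwise.

On $\Omega$, the last two terms of $W$ are at most $Cn$ by (\ref{A4}). So assume $p\le n$. Consider $Y=\sum_{|J|=r}u_J\xi_J$ with $1\le r\le m$ and nonrandom $|u_J|\le C$, and put $a=2pr\le2mn$. In the expansion of $E_*Y^{2p}$, only sequences of $a$ indices in which every index is repeated contribute. Every moment of $\xi_i$ of order at least two is bounded in absolute value by $q_i$, and $\sum q_i=n$. There are at most $j^a/j!\le e^aa^{a-j}$ partitions of $a$ positions into $j$ classes. Therefore
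\begin{equation}\label{A8}
E_*Y^{2p}\le C^a\sum_{j\le a/2}n^ja^{a-j}\le(Cnp)^{pr}.\tag{A8}
\end{equation}

In (\ref{A3}) substitute $z_i^*-\pi_i=(\pi_i/q_i)\xi_i$, and group the sets $J$ by their size and by the blocks they meet. This writes $Q(z^*)/\eps$ as a sum of at most $C$ terms $n^{1-r}Y$, with $2\le r\le m$ and $Y$ as above. Each term omits a block. By Lemma \ref{l2}(c) and (\ref{A8}), its $L^p(\mu)$ norm is at most $Cn^{1-r}(np)^{r/2}\le Cp$.

In the same way, $\partial_iQ(z^*)/\eps$ is a sum of at most $C$ terms $n^{-r}Y$ with $1\le r\le m-1$. Here $Y$ does not involve $I_i$, and the pair $(I_i,Y)$ omits a block. Thus
\[
\int I_i(n^{1-2r}Y^2)^p\,d\mu\le Cq_in^{(1-2r)p}(Cnp)^{pr}\le q_i(Cp)^p .
\]
On $\Omega$, Jensen's inequality gives $\|\nabla Q(z^*)\|^{2p}\le n^{-1}\sum I_i\{n(\partial_iQ(z^*))^2\}^p$. Integrating and using $\sum q_i=n$ completes the proof.
\end{proof}

The next lemma is deterministic.

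\begin{lem}\label{l4}
Put $A=x+\sqrt W$ and $\eta=\eps A$. There are $\eta_0\in(0,1)$ and $C_1$, depending only on $m$ and $k$, such that for every $s\in\Omega$ with $\eta\le\eta_0$, all the weights $w^{(\ell)}$ exist and, for all $\ell\ge1$,
\begin{align}
R_\ell&=x+Z+O(\eps A^2),\tag{A9}\label{A9}\\
r_\ell&=(x+Z)^2+O\big\{\eta W+\eta(C_1\eta)^{2\ell-2}A^2\big\}.\tag{A10}\label{A10}
\end{align}
\end{lem}

\begin{proof}
Since $\eps^2W\le1$, every minimum in the definition of $W$ equals $Y^2$. Hence
\begin{equation}\label{A11}
Z^2+|S|^2\le W,\quad|Z-S_0|+|S^*-S|\le C\eta\sqrt W,\quad\sum_{i\in s}(1-\pi_i)b_ib_i'=\Id+O(\eta).\tag{A11}
\end{equation}

\emph{Step 1: one maximization.}
Let $\mathcal Z$ be the set of vectors $z$ that vanish off $s$, have entries in $[0,2]$, and satisfy $\|z-z^*\|\le10A$. Fix $z^\circ\in\mathcal Z$ and put
\[
D=\sqrt W+\|z^\circ-z^*\|\le11A,\qquad\zeta=\nabla Q(z^\circ),\qquad Q_\circ(z)=Q(z^\circ)+\zeta'(z-z^\circ).
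\]
By (\ref{A4}), the Hessian of $Q$ in the coordinates of $s$ has operator norm $O(\eps)$ on the convex set $\mathcal Z$. With the definition of $W$, this gives
\begin{equation}\label{A12}
\max_i|\zeta_i|\le C\eps,\quad\|\zeta\|\le C\eps D,\quad|Q_\circ(z^*)|\le C\eps D^2,\quad
\sup_{\mathcal Z}(|Q|+|Q_\circ|)\le C\eps A^2.\tag{A12}
\end{equation}
Suppose that the pseudo-values are computed at the weights $w^\circ$ represented by $z^\circ$. Under (\ref{cal}) we have $\sum_{i\in s}\pi_iw_i=n$. By Euler's identity, the left side of (\ref{jel}) is then $T(w^\circ)+\nabla T(w^\circ)'(w-w^\circ)$. So (\ref{cal}) and (\ref{jel}) together are equivalent to
\begin{equation}\label{A13}
\sum b_i(z_i-\pi_i)+Q_\circ(z)\iota=0,\tag{A13}
\end{equation}
and the last $k$ coordinates of (\ref{A13}) are equivalent to (\ref{cal}).

Put $\tilde b_i=b_i+\zeta_i\iota$. By (\ref{A5}), the Lagrange dual function for minimizing $\sum_{i\in s}\psi_i(z_i)$ subject to (\ref{A13}) is
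\[
f(\gamma)=\sum_{i\in s}\rho_i(\gamma'\tilde b_i)-\sum\pi_i\gamma'b_i+\gamma_0Q_\circ(0).
\]
We use it only on the ball $|\gamma|\le6A$, where $|\gamma'\tilde b_i|\le C\eta\le1/4$. The Lagrangian is minimized at $z_i(\gamma)=I_i\rho_i'(\gamma'\tilde b_i)$, and $\nabla f(\gamma)$ is the left side of (\ref{A13}) at $z(\gamma)$. A stationary point of $f$ therefore gives the unique constrained minimizer, and the minimum equals the value of $f$ there.

By (\ref{A11}), (\ref{A12}) and the Cauchy--Schwarz inequality, $\sum_{i\in s}(1-\pi_i)\tilde b_i\tilde b_i'=\Id+O(\eta)$. By (\ref{A5}), on the ball we then have
\begin{equation}\label{A14}
\nabla^2f=-\Id+O(\eta),\qquad\|z(\gamma)-z(\tilde\gamma)\|\le\{1+O(\eta)\}|\gamma-\tilde\gamma|.\tag{A14}
\end{equation}
Likewise $\|z^*-z(0)\|\le\{1+O(\eta)\}|\gamma^*|\le2A$. Thus $z(\gamma)\in\mathcal Z$ throughout the ball. By Lemma \ref{l1} and (\ref{A12}),
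\begin{equation}\label{A15}
\nabla f(0)=S+\{\lambda+Q_\circ(z(0))\}\iota=S+\{x+O(\eta A)\}\iota,\tag{A15}
\end{equation}
whose norm is at most $3A$. Hence $\gamma\mapsto\gamma+\nabla f(\gamma)$ maps the ball into itself with Lipschitz constant at most $1/2$, and $f$ has a stationary point $\hat\gamma$ there. Taylor expansion about $\hat\gamma$ gives, for every $\gamma$ in the ball,
\begin{equation}\label{A16}
|\hat\gamma-\gamma|\le2|\nabla f(\gamma)|,\qquad2\{f(\hat\gamma)-f(\gamma)\}=\{1+O(\eta)\}|\nabla f(\gamma)|^2.\tag{A16}
\end{equation}

\emph{Step 2: existence and proof of {\rm(\ref{A9})}.}
On the subspace $\gamma_0=0$, neither $f$ nor $z(\gamma)$ depends on $z^\circ$. The same contraction argument gives a stationary point $\bar\gamma$ of the restriction of $f$ to this subspace, and $z^{(0)}=z(\bar\gamma)\in\mathcal Z$ represents $w^{(0)}$. Since $f(0)=0$, the analogue of (\ref{A16}) at $\gamma=0$ gives
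\begin{equation}\label{A17}
2f(\bar\gamma)=|S|^2-S_0^2+O(\eta W).\tag{A17}
\end{equation}
By induction and Step 1, every $w^{(\ell)}$ exists and is represented by some $z^{(\ell)}\in\mathcal Z$.

From now on take $z^\circ=z^{(\ell-1)}$. Then $z^{(\ell)}=z(\hat\gamma)$ and $r_\ell=2\{f(\hat\gamma)-f(\bar\gamma)\}$. We have $\nabla f(\bar\gamma)=u\iota$ for a scalar $u$. Since $\bar\gamma_0=0$, (\ref{A14}), (\ref{A15}) and (\ref{A11}) give $u=x+Z+O(\eta A)$. By (\ref{A16}), $\sqrt{r_\ell}=|u|+O(\eta A)$. Also
\[
F(z^{(0)})=u-Q_\circ(z^{(0)})+Q(z^{(0)})=u+O(\eta A).
\]
So $\sqrt{r_\ell}=|F(z^{(0)})|+O(\eta A)$, whence $R_\ell=F(z^{(0)})+O(\eta A)$. This proves (\ref{A9}).

\emph{Step 3: proof of {\rm(\ref{A10})}.}
We expand at $\gamma^*$, where $\tilde b_i'\gamma^*=t_i+\gamma_0^*\zeta_i$ and $|\gamma_0^*|\le2x$. By (\ref{A5}), $|z_i(\gamma^*)-z_i^*|\le C(1-\pi_i)x|\zeta_i|$. Therefore $\|z(\gamma^*)-z^*\|\le Cx\|\zeta\|\le C\eta D$. By the Cauchy--Schwarz inequality,
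\[
\nabla f(\gamma^*)=S^*+Q_\circ(z^*)\iota+\sum_{i\in s}\tilde b_i\{z_i(\gamma^*)-z_i^*\}=S+O(\eta D).
\]
Expanding each $\rho_i$ about $t_i$ and using (\ref{A6}), we obtain
\[
f(\gamma^*)=\frac{x^2}2+xZ+\gamma_0^*Q_\circ(z^*)+O(x^2\|\zeta\|^2)=\frac{x^2}2+xZ+O(\eta D^2).
\]
By (\ref{A16}), $2f(\hat\gamma)=x^2+2xZ+|S|^2+O(\eta D^2)$. Subtracting (\ref{A17}) and using $S_0^2=Z^2+O(\eta W)$ gives
\begin{equation}\label{A18}
r_\ell=(x+Z)^2+O(\eta D^2).\tag{A18}
\end{equation}
Finally, (\ref{A14}) and (\ref{A16}) give
\[
\|z^{(\ell)}-z^*\|\le C|\nabla f(\gamma^*)|+\|z(\gamma^*)-z^*\|\le C\sqrt W+C\eta D .
\]
Thus $D_\ell=\sqrt W+\|z^{(\ell)}-z^*\|$ satisfies $D_0\le11A$ and $D_\ell\le C_1\sqrt W+C_1\eta D_{\ell-1}$ for a constant $C_1$. Taking $\eta_0\le1/(2C_1)$, we get $D_\ell\le2C_1\sqrt W+11(C_1\eta)^\ell A$. Substituting $D=D_{\ell-1}$ in (\ref{A18}) proves (\ref{A10}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
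Put $\delta=x(C_0\eps x)^{2\ell-1}$. We first show that, for large enough constants $C_0$ and $C_2$,
\begin{equation}\label{A19}
1\{R_\ell\ge x\}=1\{Z>0\}\quad\text{on }\Omega\setminus\mathcal N,\qquad\mathcal N=\{|Z|\le C_2\eps W+\delta\}.\tag{A19}
\end{equation}
We may assume $\eps x\le\eta_0/2$. If $\eps\sqrt W>\eta_0/2$, then $|Z|\le\max(\sqrt W,\eps W)\le2\eps W/\eta_0$, so the sample lies in $\mathcal N$. Otherwise Lemma \ref{l4} applies, and there are two cases.
\begin{itemize}
\item If $x\le2\sqrt W$, then (\ref{A9}) gives $|R_\ell-x-Z|\le C\eps W$.
\item If $x>2\sqrt W$, then $x+Z\ge x/2$ and $A\le2x$, so $R_\ell>0$ by (\ref{A9}). Dividing the error in (\ref{A10}) by $R_\ell+x+Z\ge x/2$ gives $|R_\ell-x-Z|\le C\eps W+\delta$.
\end{itemize}
In both cases $R_\ell-x$ has the sign of $Z$ outside $\mathcal N$. This proves (\ref{A19}).

By (C1) and (\ref{A6}),
\begin{equation}\label{A20}
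P(R_\ell\ge x)=\frac{P_*(\Omega)}{E_0(\kappa1_\Omega)}\,e^{-x^2/2}\,\bar E\big(\kappa e^{-xZ}1\{R_\ell\ge x\}\big).\tag{A20}
\end{equation}
The $j$th factor of $\kappa$ is $1+\sum_{i\in U_j}\alpha_i(q_i-\pi_i)+\sum_{i\in U_j}\alpha_i\xi_i$. The first sum is $O(\eps x)$, because $\alpha_i\le9\eps|b_i|$ and $|q_i-\pi_i|\le Cxv_i|b_i|$. The second is at most $\eps W$ in absolute value. Hence
\begin{equation}\label{A21}
|\kappa-1|\le C\eps(1+x)W^K.\tag{A21}
\end{equation}
Applying (\ref{A21}) and Lemmas \ref{l2}(a) and \ref{l3} at $x=0$ gives $E_0(\kappa1_\Omega)=\{1+O(\eps)\}\prod_j(2\pi\nu_j)^{-1/2}$. So the fraction in (\ref{A20}) is $1+O(\eps(1+x))$. We estimate the expectation in three steps.

First consider $\mathcal N$. The hypothesis of (a) gives $x\delta\le1$, and $\eps x$ is small. On $\mathcal N$ we therefore have $\kappa e^{x|Z|}\le CW^Ke^{C_2\eps xW}\le Ce^{c_1W/2}$. On the part of $\mathcal N$ where $j\eps\le|Z|\le(j+1)\eps$, we also have $W\ge(j-\delta/\eps)/C_2$. Lemma \ref{l3} yields
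\[
\bar E(\kappa e^{x|Z|}1_{\mathcal N})\le C\eps\sum_{j\ge0}e^{-c(j-\delta/\eps)_+}\le C(\eps+\delta).
\]

Next, by (\ref{A21}) and Lemma \ref{l3},
\[
\bar E\big(|\kappa-1|e^{-xZ}1\{Z>0\}\big)\le C\eps(1+x)\min\Big(1,\ \eps\sum_{j\ge0}e^{-xj\eps}\Big)\le C\eps .
\]

Finally, let
\[
\Psi(x)=e^{x^2/2}\{1-\Phi(x)\}=\int_0^\infty e^{-xz}\,d\Phi(z).
\]
Then $\Psi(x)\ge c/(1+x)$ and $|\Psi'(x)|\le C/(1+x)^2$. The function $z\mapsto e^{-xz}1\{z>0\}$ has total variation at most $2$. So Lemma \ref{l2}(b) gives
\[
\bar E(e^{-xZ}1\{Z>0\})=\Psi(\varsigma x)+O(\eps)=\Psi(x)+O(\eps).
\]

By (\ref{A19}) and these three estimates, the expectation in (\ref{A20}) is $\Psi(x)+O(\eps+\delta)$. Therefore
\[
\frac{P(R_\ell\ge x)}{1-\Phi(x)}=1+O\{(1+x)(\eps+\delta)\}.
\]
We have $\delta\le C_0\eps$ for $x\le1$, and $(1+x)\delta\le2x\delta$ for $x\ge1$. So the error is $O(\Delta_\ell(x))$. Replacing $h$ by $-h$ gives the other tail. Adding the two tails gives the bound for $r_\ell$ when $x>0$, and that bound is trivial at $x=0$. This proves (a).

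For (b), decrease $c$ so that $C_0\eps x\le1/e$ and $\eps x\le1$. By (\ref{A2}), $x^2\le n$. For $\ell\ge\log n$ it follows that $x^2(C_0\eps x)^{2\ell-2}\le e^2$, so $\Delta_\ell(x)\le C\eps(1+x)$. If $m=1$, the statistic does not depend on $\ell$.

For (c) we may assume that $\eps$ is small. For $0\le x\le c\eps^{-1/3}$ we have $\Delta_\ell(x)\le C\eps(1+x)^3$, so (a) bounds the absolute error in each tail by $C\eps$. For larger $x$, both the true tails and the normal tail are $O(\eps)$ by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} and of its extension under {\rm(C4)}]
Constants may now depend on $\tau$. By Theorem \ref{t2}(b), it suffices to show $\eps\le CM/\sqrt n$. Conditions (C2) and (C3) give $|g_i|\le2MN^{m-1}$ and $d_i\le N/(\tau n)$. Hence $n^{m-1}|H_J|$ and $d_i|g_i|/\sigma$ are at most $CM/\sqrt n$.

If $k=K$, then $\Sigma=\operatorname{diag}(\nu_1,\dots,\nu_K)$. For $i\in U_j$ we have $d_i|\Sigma^{-1/2}\bx_i|=\nu_j^{-1/2}$, and $d_iB'\bx_i$ is the average of $d_{i'}g_{i'}$ over $U_j$ with weights $v_{i'}$. This gives $|b_i|\le CM/\sqrt n$.

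Under (C4) we have $d_i|\Sigma^{-1/2}\bx_i|\le CM/\sqrt n$ and $B'\Sigma B\le\sum(d_i-1)g_i^2\le C\sigma^2$. So $d_i|B'\bx_i|/\sigma\le CM/\sqrt n$, and the same bound on $|b_i|$ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $t=\bar y-1/4$ and $X=\sqrt{32n/3}\,t$. For either kernel and small $|t|$, the constraints of the first step say that $\sum_{i\in s}w_i=N$ and $\sum_{i\in s}w_iy_i=Na$, for some $a$ near $1/4$. By symmetry and strict concavity, the optimal weights are $2a/\bar y$ on the ones and $2(1-a)/(1-\bar y)$ on the zeros. Hence
\begin{equation}\label{A22}
r_1=2n\{\KL(\bar y,a)+\KL(2a-\bar y,a)\}=\frac{2n(\bar y-a)^2}{a(1-a)}\big[1+O\{(\bar y-a)^2\}\big].\tag{A22}
\end{equation}
For $h(y)=y$ we have $a=1/4$. For $h=y_1y_2$, (\ref{jel}) gives
\[
a=\frac{\bar y^2+1/16}{2\bar y}+O(1/n)=\frac14+2t^2+O(|t|^3+1/n).
\]
Moreover $\hat r(\theta_N)=4n\KL(\bar y,1/4)$ for $h(y)=y$. By Taylor expansion, on $|t|\le n^{-3/10}$ the three signed roots have the form
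\begin{equation}\label{A23}
X-b\sqrt{3/32}\,X^2/\sqrt n+O(n^{-2/5}).\tag{A23}
\end{equation}
Here $b=0$ for $r_1$ with $h(y)=y$, $b=2$ for $r_1$ with $h=y_1y_2$, and $b=4/9$ for $\hat r$.

Hoeffding's inequality for sampling without replacement \cite{Hoef} gives $P(|t|>n^{-3/10})\le2\exp(-2n^{2/5})$. This is negligible relative to $1-\Phi(z)$ for $z=O(n^{1/6})$. Theorem \ref{t2}(b) and the case $b=0$ of (\ref{A23}) thus give $P(\pm X\ge z)/\{1-\Phi(z)\}\to1$, uniformly for $0\le z=O(n^{1/6})$. Inverting (\ref{A23}), the two tails of the other roots at $x=un^{1/6}$ are asymptotic to
\[
1-\Phi\big(x\pm b\sqrt{3/32}\,x^2/\sqrt n\big)\sim\{1-\Phi(x)\}\exp\big(\mp b\sqrt{3/32}\,u^3\big).
\]
Adding them proves (a).

For (b), the first equality in (\ref{A22}) holds for all $|t|<1/4$, and $r_\ell=\infty$ otherwise. So $R_\ell=\sqrt n\,G(t)$ for $|t|<1/4$, where $G$ is increasing, is smooth near $0$, and satisfies $G(0)=0<G'(0)$. The values of $R_\ell$ in $[0,c\sqrt n+1]$ are therefore at least $c'/\sqrt n$ apart. Hence $[x,x+1]$ contains an interval of length $c'/(2\sqrt n)$ on which $P(R_\ell\ge z)$ is constant. Across this interval, $\log\{1-\Phi(z)\}$ decreases by at least $c''(1+x)/\sqrt n$. This proves (b).

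For (c), every sample has probability at least $4^{-n}$, while $1-\Phi(2\sqrt n)\le e^{-2n}$. The ratio is thus either zero or at least $(e^2/4)^n$.
\end{proof}

\begin{proof}[Verification of {\rm(C1)} for Pareto sampling]
The strata are sampled independently, so consider one stratum and omit its index. Put $o_i=\pi_i/(1-\pi_i)$. The design selects the $n$ smallest of independent positive variables with distribution functions $o_it/(1+o_it)$. Conditioning on the largest selected value $e^u$ gives the known formula (see \cite{BTL})
\[
P(s)\propto\prod_{i\in s}o_i\ \sum_{i\in s}a_i,\qquad a_i=\int\frac{f(u)\,du}{1+o_ie^u},
\]
where $f$ is the probability density proportional to $e^{nu}/\prod_i(1+o_ie^u)$. For $u\ge0$,
\[
(\log f)'(u)=-\sum\frac{v_i(e^u-1)}{1-\pi_i+\pi_ie^u}\le-\nu(1-e^{-u}).
\]
If $\nu\ge1$, it follows that $\int_1^\infty f\le2f(1)\le2\int_0^1f$. So $\int_{-\infty}^1f\ge1/3$, and $(1-\pi_i)/(3e)\le a_i\le1$. Thus $\alpha_i=a_i/\sum\pi_{i'}a_{i'}\le3e/\nu<9/\nu$.
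\end{proof}

\end{document}
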